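\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=red]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\def\R{\mathbb{R}}
\def\P{\mathbb{P}}
\def\E{\mathbb{E}}
\def\ud{\mathrm{d}}
\DeclareMathOperator{\MV}{MV}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Bin}{Bin}

\begin{document}

\title{Selling Defaultable Assets to a Target Histogram}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the \textit{distribution builder}, an investor describes a target distribution by placing $n$ markers on a price axis. We ask how likely a seller of $n$ independent defaultable assets is to realize these markers, with one sale for each. For copies of a one-dimensional diffusion absorbed at ruin, we show that the best probability over all joint stopping strategies is the mixed volume of the sets of distributions that the assets can attain individually. The optimal rule does not depend on the drift or the volatility. For a common initial price, every super-attainable target is met or exceeded with probability greater than one half, and we find the worst case for every $n$. For an arbitrary target, the best probability lies between $(2n)^{-1/2}e^{-n\Delta}$ and $e^{-n\Delta}$, where $\Delta$ is the reverse Kullback--Leibler divergence to the closest super-attainable distribution, and we determine the optimal constants. The fraction of missed markers concentrates at the corresponding total variation distance.
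\end{abstract}

\section{Introduction}\label{sec:intro}

We study the sale of several defaultable assets by an owner who prescribes the histogram of the sale prices. The problem comes from the \textit{distribution builder} of Sharpe, Goldstein and Blythe \cite{SGB00}, see also \cite{GJS08}, in which preferences are stated by arranging one hundred equally likely markers along an axis of outcomes. Carr and Sturm \cite{CS26} applied this method to the timing of a sale, where it leads to the Skorokhod embedding problem for diffusions \cite{PP01,CH04}.

Jin and Sturm \cite{JS26} added default. Their price process follows
\begin{equation}\label{eq:sde}
\ud R_t=a(R_t)\,\ud t+\sigma(R_t)\,\ud B_t
\end{equation}
until it is absorbed at zero. They characterize the laws of the sale price, called \textit{attainable}, and show that a law is stochastically dominated by an attainable one, or \textit{super-attainable}, if the scale function has nonpositive mean under it. A target that fails this test is replaced by the closest one that passes, where closeness is measured by an extended $f$-divergence. The choice of $f$ is left to the user.

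A single sale produces a single number, so the seller never sees the distribution she has built. The owner of $n$ assets, such as an insurer disposing of $n$ portfolios, does see a histogram. She can ask that it \textit{match} her $n$ markers, or that it \textit{cover} them, meaning that each marker has its own sale at an equal or higher price. Embedding the target separately in each asset serves her poorly: one hundred distinct markers are then covered with probability below $3\%$. However, she may coordinate the sales. This raises our first question.
\begin{itemize}
\item[\textbf{A.}] What is the largest probability of matching, or covering, $n$ given markers with $n$ independent assets, and which strategy achieves it?
\end{itemize}
The question makes sense for every target, attainable or not. It therefore leads to two more.
\begin{itemize}
\item[\textbf{B.}] What does super-attainability of the target guarantee for this probability?
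\item[\textbf{C.}] If the target is not super-attainable, does one of the $f$-divergences measure how hard it is to realize?
\end{itemize}

The answer to Problem~\textbf{A} is geometric. The probabilities with which one asset can be made to serve the $n$ markers form a polytope in $\R^n$, and the optimal probability is the mixed volume of the $n$ polytopes (Theorem~\ref{thm:main}). For a common initial price this has a simple reading: \emph{the best chance of covering the markers is the chance that a uniformly random reweighting of the markers and the default state is super-attainable}. The optimal rule sells an asset when its price touches a marker that is still unfilled. In contrast to the Az\'ema--Yor times of \cite{JS26}, it can be run without knowing $a$ and $\sigma$.

For Problem~\textbf{B}, we prove that a super-attainable target can be covered with probability at least
\[
\gamma_n:=\min_{0\le k\le n}\P\bigl(\Bin(n,k/n)\ge k\bigr)>\tfrac12,
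\]
and that this bound is sharp for every $n$ (Theorem~\ref{thm:half}). Problem~\textbf{C} singles out two divergences. The reverse Kullback--Leibler divergence gives the probability of success up to a factor of at most $\sqrt{2n}$, uniformly over all diffusions and targets (Theorem~\ref{thm:KL}). The total variation distance gives the fraction of markers that are typically missed (Theorem~\ref{thm:TV}).

We are not aware of earlier work on Problem~\textbf{A}, but its ingredients have a history. The matching rule is the growth process of Diaconis and Fulton \cite{DF91}, also known as internal DLA, and its optimality is in the spirit of the least action principle for sandpiles \cite{FLP10}. The closest precedent for our formula concerns simple random walk on consecutive integers. There the filling probabilities are, up to normalization, Postnikov's mixed Eulerian numbers \cite{Pos09}, which are mixed volumes of hypersimplices. See Babson and Steingr\'imsson \cite{BS12}, who use the invariance of these mixed volumes under random walk steps, Petrov \cite{Pet18}, and Nadeau and Tewari \cite{NT22} for biased walks. We need such an invariance for arbitrary, possibly repeated, levels, and we use the concavity of mixed volumes to bound all competing strategies. Our polytopes are those of Rost's embedding theorem \cite{Ros71}. Other probabilistic models for the B-splines that arise are due to Goldman \cite{Gol88}.

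For a common initial price, the covering probability turns out to be the tail of a Dirichlet average. This quantity is known in statistics as Gaffke's statistic \cite{Gaf05,MRSWW26}. Its exponential upper bound goes back to \cite{Gaf05}, and its exponential rate to \cite{GO99}. The lower bound of Riou and Honda \cite{RH20} loses a power of $n$ that grows with the number of distinct markers. That of Belomestny et al.\ \cite{BMNTV23} avoids this loss, but requires large Dirichlet parameters at both ends of the range. Our lower bounds need no such conditions and have optimal constants.

The paper proceeds as follows. Section~\ref{sec:embed} solves Problem~\textbf{A}, and Section~\ref{sec:div} solves Problems~\textbf{B} and~\textbf{C}. Section~\ref{sec:ex} contains examples and Section~\ref{sec:conc} concludes. The extremal inequality behind the sharp constants is proved in the appendix.

\section{Embedding of a histogram in ruined diffusions}\label{sec:embed}

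We work on a filtered probability space that satisfies the usual conditions and carries an $n$-dimensional $(\mathcal F_t)$-Brownian motion $(B^1,\dots,B^n)$. As in \cite{JS26}, the coefficients of \eqref{eq:sde} are Borel functions on an interval $(\ell,\rho)$ containing $0$, with $\sigma^2>0$ and $(1+|a|)/\sigma^2$ locally integrable, and the diffusion does not explode. The price $R^i$ of asset $i$ solves \eqref{eq:sde} with driver $B^i$, starts at $r_i\in(0,\rho)$, and is absorbed at $0$.

Fix $r_0\in(0,\rho)$, let $S$ be the scale function with $S(r_0)=0$, and put
\[
s:=S-S(0),\qquad L:=s(\rho)\in(0,\infty],\qquad Y^i:=s(R^i).
\]
The $Y^i$ are pairwise orthogonal continuous local martingales with values in $[0,L)$. Each of them converges, and leaves every interval $(0,c)$ with $c<L$ in finite time. Hence, almost surely, either $Y^i$ is absorbed at $0$, or $L<\infty$ and $Y^i_t\to L$.

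Let $\mathcal P$ be the set of probability measures on $[0,\rho)$ that integrate $S$, and write $m^\nu:=\int S\,\ud\nu$. We recall the result for one asset started at $r_0$.

\begin{lemma}[{\cite[Section 2]{JS26}}]\label{lem:JS}
A measure $\nu\in\mathcal P$ is attainable if and only if $m^\nu=0$, or $m^\nu<0$ and $S(\rho)=\infty$. It is super-attainable if and only if $m^\nu\le0$.
\end{lemma}

A \textit{target} $x$ is a list of markers $0\le x_1\le\dots\le x_n<\rho$. We write
\[
\mu:=\frac1n\sum_{j=1}^n\delta_{x_j},\qquad s_j:=s(x_j).
\]

\begin{definition}
A \textit{strategy} is a family of $(\mathcal F_t)$-stopping times $\tau_1,\dots,\tau_n$. When they are all finite, let $X_1\le\dots\le X_n$ be the sale prices $R^i_{\tau_i}$ in increasing order. The strategy \textit{matches} $x$ if all $\tau_i$ are finite and $X_j=x_j$ for every $j$. It \textit{covers} $x$ if all $\tau_i$ are finite and $X_j\ge x_j$ for every $j$. The suprema of the probabilities of these events are denoted by $p_=(x)$ and $p_\ge(x)$.
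\end{definition}

Covering means that the empirical law of the sale prices dominates $\mu$ in the first-order sense. Each $\tau_i$ may depend on all prices and on external randomness. Truncation shows that the suprema do not change if the $\tau_i$ are required to be finite.

We use the following facts on mixed volumes \cite[Section 5.1]{Sch14}, normalized by $\MV(K,\dots,K)=n!\vol(K)$ for compact convex $K\subset\R^n$. The mixed volume is symmetric, and it is monotone and Minkowski linear in each argument. It vanishes if one argument is a point, and it equals $1$ on the unit segments $[0,e_1],\dots,[0,e_n]$. For polytopes and $n\ge2$,
\begin{equation}\label{eq:facet}
\MV(K_1,\dots,K_n)=\sum_u h_{K_1}(u)\,\MV(K_2^u,\dots,K_n^u).
\end{equation}
Here $h_K$ is the support function of $K$, $K^u$ is its face in direction $u$, and the mixed volumes on the right are $(n-1)$-dimensional. The sum may be taken over the outer unit facet normals of any $n$-dimensional polytope that has $K_2+\dots+K_n$ as a summand.

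We first treat a finite Markov chain. Let $P$ be a substochastic $n\times n$ matrix with $P^k\to0$, and let $G:=\sum_{k\ge0}P^k$. For row vectors $\alpha,\alpha_i\in\R^n_+$ define
\[
K(\alpha):=\{d\in\R_+^n: dG\le\alpha G\},\qquad
\Gamma(\alpha_1,\dots,\alpha_n):=\MV\bigl(K(\alpha_1),\dots,K(\alpha_n)\bigr).
\]
For $F\subsetneq\{1,\dots,n\}$, let $\alpha H_F$ be the possibly defective law of the first state outside $F$ that the chain visits from the initial law $\alpha$. Visits at time zero count, here and below.

\begin{proposition}\label{prop:chain}
The following statements hold.
\begin{itemize}
\item[\textup{(i)}] $\Gamma$ is additive and positively homogeneous in each argument, and $\Gamma(e_1,\dots,e_n)=1$.
\item[\textup{(ii)}] $\alpha H_F\in K(\alpha)$.
\item[\textup{(iii)}] If the vectors $e_j$, $j\in F$, occupy $|F|$ arguments of $\Gamma$, then replacing a further argument $\alpha$ by $\alpha H_F$ does not change $\Gamma$.
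\end{itemize}
\end{proposition}

\begin{proof}
A vector $d\ge0$ belongs to $K(\alpha)$ if and only if
\begin{equation}\label{eq:balance}
d+w=\alpha+wP\quad\text{for some }w\ge0,
\end{equation}
and then $w=(\alpha-d)G$. Summing coordinates gives $|d|\le|\alpha|$, where $|d|:=\sum_jd_j$. Thus $K(e_j)$ contains $[0,e_j]$ and is contained in the simplex $\{d\ge0:|d|\le1\}$. Monotonicity yields $\Gamma(e_1,\dots,e_n)=1$.

Homogeneity is clear, and so is $K(\alpha)+K(\alpha')\subseteq K(\alpha+\alpha')$. Conversely, let $d\in K(\alpha+\alpha')$, with $w$ as in \eqref{eq:balance}. Write $d=(d+w)\Theta$ for a diagonal matrix $\Theta$ with entries in $[0,1]$. Then
\[
d+w=(\alpha+\alpha')M,\qquad M:=\sum_{k\ge0}\bigl((I-\Theta)P\bigr)^k .
\]
The pair $\bigl(\alpha M\Theta,\alpha M(I-\Theta)\bigr)$ solves \eqref{eq:balance} for $\alpha$, and likewise for $\alpha'$. Hence $d=\alpha M\Theta+\alpha'M\Theta\in K(\alpha)+K(\alpha')$, which proves (i).

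The vector $\alpha G$ counts all expected visits, while $\alpha H_FG$ counts only those from the first exit from $F$ onwards. This gives (ii).

For (iii) we may assume $n\ge2$. We claim that
\begin{equation}\label{eq:harm}
\Gamma(e_j,e_j,\alpha_3,\dots,\alpha_n)=\Gamma(e_jP,e_j,\alpha_3,\dots,\alpha_n).
\end{equation}
By the additivity of $K$, we can expand both sides by \eqref{eq:facet}, using the $n$-dimensional polytope $K\bigl(e_j+\alpha_3+\dots+\alpha_n+(1,\dots,1)\bigr)$. Its facet normals are positive multiples of vectors $-e_k$ or of columns $g_k$ of $G$. Since $K(\alpha)$ contains $0$ and $\alpha$,
\[
h_{K(\alpha)}(-e_k)=0,\qquad h_{K(\alpha)}(g_k)=(\alpha G)_k.
\]
As $e_jPG=e_jG-e_j$, the two sums can differ only in the direction $g_j$. A point $d$ of the face of $K(e_j)$ in this direction has $w_j=0$. Then \eqref{eq:balance} gives $d_j\ge1$, and so $d=e_j$. The face is a point, so its term vanishes on both sides. This proves \eqref{eq:harm}.

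Now fix all arguments in (iii) except $\alpha$. By (i), $\Gamma=\sum_k\alpha(k)\varphi(k)$ for some function $\varphi$. By \eqref{eq:harm}, $\varphi=P\varphi$ on $F$. Optional stopping gives $\varphi=H_F\varphi$, which is the assertion.
\end{proof}

We return to the markers. For $\Lambda\in(s_n,\infty]$ and finite $y,y_i\in[0,\Lambda]$, put
\begin{align*}
K_\Lambda(y)&:=\Bigl\{d\in\R^n_+:\ \sum_jd_js_j\le y,\quad \sum_jd_j\Bigl(1-\frac{s_j}\Lambda\Bigr)\le1-\frac y\Lambda\Bigr\},\\
\Phi_\Lambda(y_1,\dots,y_n)&:=\MV\bigl(K_\Lambda(y_1),\dots,K_\Lambda(y_n)\bigr).
\end{align*}
By Lemma~\ref{lem:JS}, $K_\infty(s(r_0))$ is the set of $d\ge0$ with $|d|\le1$ for which $(1-|d|)\delta_0+\sum_jd_j\delta_{x_j}$ is super-attainable.

\begin{lemma}\label{lem:Phi}
The function $\Phi_\Lambda$ has the following properties.
\begin{itemize}
\item[\textup{(i)}] It is symmetric, continuous, $[0,1]$-valued and concave in each argument, and $\Phi_\Lambda(s_1,\dots,s_n)=1$. Moreover, $\Phi_\infty$ is nondecreasing in each argument.
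\item[\textup{(ii)}] Let the numbers $s_j$, $j\in F\subsetneq\{1,\dots,n\}$, occupy $|F|$ arguments, and let $O:=\{s_j:j\notin F\}$. As a function of any further argument $y$, $\Phi_\Lambda$ is affine on every interval whose interior avoids $O$. It vanishes at $y=0$ if $0\notin O$, and at $y=\Lambda$ if $\Lambda<\infty$. If $\Lambda=\infty$, it is constant for $y\ge\max O$.
\end{itemize}
\end{lemma}

\begin{proof}
Consider a Brownian motion absorbed at $0$ and $\Lambda$, and call the distinct values of the $s_j$ \textit{levels}. Record the successive levels that it visits, ignoring consecutive repetitions. At each recorded level, run through its indices $j$ in increasing order. This defines a Markov chain on $\{1,\dots,n\}$, killed when no further level is visited. The Brownian motion is eventually absorbed, so the transition matrix satisfies $P^k\to0$. Let $\alpha(y)$ be the initial law of the chain when the Brownian motion starts at $y$. We claim that
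\begin{equation}\label{eq:KK}
K_\Lambda(y)=K(\alpha(y)).
\end{equation}

Let $v(y)$ be either $y$ or $1-y/\Lambda$, and let $\mathbf v$ be the column vector with entries $v(s_j)$. Both functions give nonnegative martingales, so $P\mathbf v\le\mathbf v$ and $\alpha(y)\mathbf v\le v(y)$. Multiplying \eqref{eq:balance} by $\mathbf v$ shows $K(\alpha(y))\subseteq K_\Lambda(y)$.

Conversely, a nonzero vertex $d$ of the polytope $K_\Lambda(y)$ has one or two nonzero coordinates. If it has one, then
\[
d_j=\min\Bigl\{\frac y{s_j},\frac{1-y/\Lambda}{1-s_j/\Lambda}\Bigr\},
\]
where the first term is omitted if $s_j=0$. This is the probability of visiting $s_j$ from $y$. If it has two, then both constraints are tight and determine them. Hence $s_j\ne s_k$, $d_j+d_k=1$ and $d_js_j+d_ks_k=y$, so that $d$ is the exit law from the interval between $s_j$ and $s_k$. In both cases $d=\alpha(y)H_F$, with $F$ the complement of the support of $d$. Proposition~\ref{prop:chain}(ii) now proves \eqref{eq:KK}.

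Thus $\Phi_\Lambda=\Gamma(\alpha(y_1),\dots,\alpha(y_n))$, which is continuous because $\alpha$ is. The other claims in (i) follow from the monotonicity and linearity of $\MV$. Indeed, $K_\Lambda(y)$ lies in the unit simplex, $K_\Lambda(s_j)\supseteq[0,e_j]$, the set $K_\infty(y)$ increases with $y$, and
\[
(1-t)K_\Lambda(y)+tK_\Lambda(y')\subseteq K_\Lambda\bigl((1-t)y+ty'\bigr),\qquad t\in[0,1].
\]

In (ii) we may assume that $F$ consists of an initial segment of the indices of each level. The vector $\alpha(s_j)$ is the unit vector of the first index of the level $s_j$. Applying Proposition~\ref{prop:chain}(iii) successively within each level, we can replace the arguments $\alpha(s_j)$, $j\in F$, by $e_j$. One more application replaces $\alpha(y)$ by $\alpha(y)H_F$. Therefore $\Phi_\Lambda$ is a linear combination of the functions
\[
y\mapsto\P_y(c\text{ is the first point of }O\text{ to be visited}),\qquad c\in O.
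\]
Each of these has the stated properties.
\end{proof}

We now describe the strategies. A marker is \textit{open} until a sale fills it. Simultaneous sales are processed one at a time.

\begin{definition}\label{def:frugal}
A strategy is \textit{frugal} for $x$ if the following conditions hold.
\begin{itemize}
\item[(F1)] After the sales made at any given time, no unsold asset has a price equal to $0$ or to an open marker.
\item[(F2)] Every sale is of one of three kinds. A sale at an open marker fills that marker. A sale above all open markers fills the highest of them. A sale at $0$, when no marker at $0$ is open, fills nothing and is called a \textit{loss}.
\end{itemize}
The \textit{matching rule} sells an asset only when (F1) requires it. The \textit{covering rule} sells an asset as soon as (F2) permits it.
\end{definition}

The covering rule sells every asset in finite time, since unsold prices stay in $(0,x_n)$. Its number of losses, denoted by $N$, is also the number of markers that it leaves open. For $0\le k\le n$, let $x^{[k]}$ be the target obtained by moving the $k$ highest markers to $0$. Covering $x^{[k]}$ is the same as covering all but at most $k$ markers of $x$. The next theorem solves Problem~\textbf{A}.

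\begin{theorem}\label{thm:main}
Let $y_i:=s(r_i)$. Then
\[
p_=(x)=\MV\bigl(K_L(y_1),\dots,K_L(y_n)\bigr),\qquad
p_\ge(x)=\MV\bigl(K_\infty(y_1),\dots,K_\infty(y_n)\bigr),
\]
and these values are achieved by the matching rule and the covering rule, respectively. Moreover, the covering rule for $x$ satisfies
\begin{equation}\label{eq:lawN}
\P(N\le k)=p_\ge(x^{[k]}),\qquad 0\le k\le n.
\end{equation}
It therefore minimizes the number of missed markers in the first-order stochastic sense.
\end{theorem}

\begin{proof}
Let $\Phi=\Phi_L$ in the matching problem and $\Phi=\Phi_\infty$ in the covering problem.

\medskip\noindent\emph{Step 1: upper bound.}
For any strategy, put $Z^i_t:=Y^i_{t\wedge\tau_i}$. Let $V$ be a random vector with a smooth density of compact support in $(0,L)^n$, and set
\[
\Phi^\varepsilon(z):=\E\,\Phi\bigl((1-\varepsilon)z+\varepsilon V\bigr).
\]
This function is smooth in a neighborhood of $[0,L)^n$, bounded, and concave in each argument. The $Z^i$ are orthogonal, so It\^o's formula for $\Phi^\varepsilon(Z)$ has no mixed second derivatives. Hence $\Phi^\varepsilon(Z)$ is a supermartingale. Letting $\varepsilon\downarrow0$ gives $\E\,\Phi(Z_t)\le\Phi(y_1,\dots,y_n)$. On the event of success, $\Phi(Z_t)=1$ for all large $t$ by Lemma~\ref{lem:Phi}(i). By Fatou's lemma, the probability of success is at most $\Phi(y_1,\dots,y_n)$.

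\medskip\noindent\emph{Step 2: attainment.}
In the matching problem, use the matching rule. In the covering problem, use any strategy that has finite selling times and is frugal up to and including its first loss. Let $Z^i$ equal $Y^i$ until asset $i$ is sold. Afterwards let it equal $s_j$ if the sale fills marker $j$, and $0$ if it is a loss. Stop $Z$ at the first loss.

A sale changes $Z$ only if it takes place above all open markers. This happens only in the covering problem, and by Lemma~\ref{lem:Phi}(ii) it does not change $\Phi(Z)$. Between consecutive sale times, (F1) keeps each unsold coordinate in an interval whose interior contains no open level. On the product of these intervals, $\Phi$ is a polynomial of degree at most one in each unsold coordinate, and its coefficients are known at the earlier sale time. By orthogonality, $\Phi(Z)$ is a local martingale. It is bounded, so $\E\,\Phi(Z_\infty)=\Phi(y_1,\dots,y_n)$.

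If all markers are filled, then the strategy succeeds and $\Phi(Z_\infty)=1$. Otherwise there is a loss, or an asset is never sold. The latter can happen only under the matching rule, and then that coordinate tends to $L<\infty$. In both cases $\Phi(Z_\infty)=0$ by Lemma~\ref{lem:Phi}(ii). So all markers are filled with probability exactly $\Phi(y_1,\dots,y_n)$.

\medskip\noindent\emph{Step 3: the number of losses.}
Run the covering rule for $x$. While its current number of losses $l$ is at most $k$, let $O$ be its list of open markers. Form a list $O'$ by adding $k-l$ zeros to $O$ and then deleting the $k$ largest entries. Initially $O'=x^{[k]}$, and the length of $O'$ is always the number of unsold assets.

Each of the first $k$ losses removes a zero from $O'$. Consider next a sale that fills a marker of $O$. If its price occurs in $O'$, it removes that entry from $O'$. Otherwise its price exceeds all entries of $O'$, the filled marker is at least as large as all of them, and the sale removes the largest entry of $O'$. At the $(k+1)$st loss, $O'$ contains no zero. Finally, (F1) holds for $O'$, because its positive entries belong to $O$.

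Thus the strategy is frugal for $x^{[k]}$, with open markers $O'$, up to its first loss for that target. Such a loss occurs exactly when $N>k$. Steps 1 and 2, applied to $x^{[k]}$, give \eqref{eq:lawN}.
\end{proof}

For a common initial price the mixed volumes are ordinary volumes. Let $E_1,\dots,E_n$ be independent standard exponential variables. For $b\in\R^n$ and $\lambda,\kappa\ge0$, define
\[
\Psi(b;\lambda,\kappa):=\E\exp(-\lambda T^+-\kappa T^-),\qquad T:=\sum_{j=1}^nb_jE_j .
\]

\begin{corollary}\label{cor:equal}
Suppose that $r_1=\dots=r_n=r_0$. Put $x_0:=0$, and let $(W_0,\dots,W_n)$ be uniformly distributed on the probability simplex. Then
\begin{equation}\label{eq:dir}
p_\ge(x)=\P\Bigl(\sum_{j=0}^nW_jS(x_j)\le0\Bigr).
\end{equation}
With $b_j:=S(x_j)$ and $\lambda:=1/|S(0)|$, we also have
\begin{equation}\label{eq:Psi}
p_\ge(x)=\Psi(b;\lambda,0),\qquad p_=(x)=\Psi\bigl(b;\lambda,1/S(\rho)\bigr).
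\end{equation}
\end{corollary}

\begin{proof}
Let $y:=s(r_0)=1/\lambda$. The vector $(W_1,\dots,W_n)$ has density $n!$ on the unit simplex, so the right side of \eqref{eq:dir} equals $n!\vol K_\infty(y)$. Since $s_j=y+b_j$, we have $K_\Lambda(y)=\{d\ge0:\|d\|\le1\}$, where
\[
\|d\|:=|d|+\max\{\lambda\,d\cdot b,\,-\kappa\,d\cdot b\},\qquad\kappa:=\frac1{\Lambda-y}.
\]
By homogeneity, $n!\vol K_\Lambda(y)=\int_{\R^n_+}e^{-\|d\|}\,\ud d=\Psi(b;\lambda,\kappa)$.
\end{proof}

\begin{remark}
If $S(\rho)=\infty$, matching is no harder than covering. If $S(\rho)<\infty$, then $K_L(y)$ is a projection of a slice of an $(n+1)$-dimensional simplex. By the volume formula of Curry and Schoenberg \cite{CS66}, $p_=(x)$ is then the normalized B-spline with knots $S(0),S(x_1),\dots,S(x_n),S(\rho)$, evaluated at $S(r_0)$.
\end{remark}

Proposition~\ref{prop:chain} makes no use of continuous paths. For sales made in sequence, it also solves the matching problem for processes with jumps, such as the Cram\'er--Lundberg surplus absorbed at ruin.

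\begin{proposition}\label{prop:jumps}
Let the price be a right-continuous strong Markov process that almost surely makes only finitely many passages between the distinct markers $x_1,\dots,x_n$. Let $\pi(r,z)$ be the probability of visiting $z$ from $r$. Suppose that independent copies, started at $r_1,\dots,r_n$, are run and stopped one after another, each with knowledge of the earlier ones. Then the largest probability of a match is $\MV(K_1,\dots,K_n)$, where
\[
K_i:=\Bigl\{d\in\R^n_+:\ \sum_jd_j\,\pi(x_j,x_k)\le\pi(r_i,x_k)\ \text{ for all }k\Bigr\}.
\]
It is achieved by stopping each copy at its first visit to an open marker.
\end{proposition}

\begin{proof}
Let $P$ be the transition matrix of the successive distinct markers visited, and let $\alpha_i$ be the law of the first marker visited from $r_i$. Then $\pi(r_i,x_k)=(\alpha_iG)_k/G_{kk}$ and $\pi(x_j,x_k)=G_{jk}/G_{kk}$, so $K_i=K(\alpha_i)$.

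Put $\xi_i:=e_j$ if copy $i$ is stopped at $x_j$, and $\xi_i:=0$ if it is not stopped at a marker. By the strong Markov property, the conditional mean $d$ of $\xi_i$ given the earlier copies lies in $K(\alpha_i)$. Hence $K(d)\subseteq K(\alpha_i)$, and $\Gamma(\xi_1,\dots,\xi_i,\alpha_{i+1},\dots,\alpha_n)$ is a nonnegative supermartingale in $i$. Its final value is $1$ on a match. Under the stated rule it is a martingale by Proposition~\ref{prop:chain}(iii). Failure then means that some $\xi_i$ is zero, which makes the final value $0$.
\end{proof}

\section{Success probabilities and extended \texorpdfstring{$f$}{f}-divergences}\label{sec:div}

In this section all assets start at $r_0$, and $b$ and $\lambda$ are as in Corollary~\ref{cor:equal}. Note that $\sum_jb_j=n\,m^\mu$. Our bounds involve the constants
\[
\gamma_n=\min_{0\le k\le n}\P\bigl(\Bin(n,k/n)\ge k\bigr),\qquad
\beta_n:=\min_{0\le k\le n}\P\bigl(\Bin(n,k/n)=k\bigr).
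\]
Clearly $\gamma_n\ge\beta_n$. It is classical that $\gamma_n>1/2$ \cite{JS68} and that $\beta_n\ge(2n)^{-1/2}$ \cite[Chapter 10, Lemma 7]{MS77}. For $n\ge2$, the minimum defining $\gamma_n$ is attained at the integer nearest to $n/3$. Up to exchanging successes and failures, this is Chv\'atal's conjecture, proved in \cite{Jan21} for large $n$ and in \cite{BPR23} for all $n$.

The following inequality is the main tool of this section. It is proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:extremal}
Let $\lambda,\kappa\ge0$ and $b\in\R^n$ satisfy $\lambda b_j\ge-1$ and $\kappa b_j\le1$ for all $j$.
\begin{itemize}
\item[\textup{(i)}] If $\sum_jb_j\le0$, then $\Psi(b;\lambda,0)\ge\gamma_n$.
\item[\textup{(ii)}] If $\sum_jb_j=0$, then $\Psi(b;\lambda,\kappa)\ge\beta_n$.
\end{itemize}
\end{lemma}

The extreme cases are all-or-nothing targets, which have $k$ markers at a price $z\ge r_0$ and the others at $0$. A sum of $k$ of the $W_j$ has the law of the $k$th smallest of $n$ uniform variables. For these targets, \eqref{eq:dir} therefore reads
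\begin{equation}\label{eq:binom}
p_\ge(x)=\P\bigl(\Bin(n,\pi)\ge k\bigr),\qquad\pi:=s(r_0)/s(z).
\end{equation}
We can now answer Problem~\textbf{B}.

\begin{theorem}\label{thm:half}
If $\mu$ is super-attainable, then
\[
p_\ge(x)\ge\gamma_n>\tfrac12 .
\]
Let $n\ge2$, and let $k$ be the integer nearest to $n/3$. If $s(z)=n\,s(r_0)/k$ has a solution $z<\rho$, as it does when $S(\rho)=\infty$, then $p_\ge(x)=\gamma_n$ for the attainable target with $k$ markers at $z$ and the others at $0$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:JS} we have $\sum_jb_j\le0$, and $\lambda b_j\ge\lambda S(0)=-1$. The bound follows from \eqref{eq:Psi} and Lemma~\ref{lem:extremal}(i). The stated target has $m^\mu=0$, and \eqref{eq:binom} applies to it with $\pi=k/n$.
\end{proof}

We turn to Problem~\textbf{C}. For a convex function $f$ and the Lebesgue decomposition $\nu=\theta\mu+\nu^\perp$, the extended $f$-divergence used in \cite{JS26} is
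\[
D_f(\nu\,\Vert\,\mu)=\int f(\theta)\,\ud\mu+f'(\infty)\,\nu^\perp\bigl([0,\rho)\bigr).
\]

\subsection{The chance of success and reverse Kullback--Leibler divergence}

Take $f(\theta)=\theta-1-\log\theta$. Then $f'(\infty)=1$ and $D_f(\nu\,\Vert\,\mu)=-\int\log\theta\,\ud\mu$. Let $\Delta_\ge$ and $\Delta_=$ be the infima of this divergence over the super-attainable and the attainable $\nu\in\mathcal P$, respectively. For $m^\mu>0$, the number $\Delta_\ge$ is the value of the closest-distribution problem of \cite[Section 3]{JS26} for this $f$.

\begin{theorem}\label{thm:KL}
For every target,
\[
\beta_n\,e^{-n\Delta_\ge}\le p_\ge(x)\le e^{-n\Delta_\ge},\qquad
\beta_n\,e^{-n\Delta_=}\le p_=(x)\le e^{-n\Delta_=}.
\]
Whenever $S(\rho)=\infty$, the constants $\beta_n$ and $1$ are optimal for every $n$. If all markers are positive and $\int s(r_0)/s\,\ud\mu\le1$, then $\beta_n$ can be replaced by $\gamma_n$.
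\end{theorem}

\begin{proof}
Let $\kappa=0$ in the covering problem and $\kappa=1/S(\rho)$ in the matching problem, and drop the subscripts of $p$ and $\Delta$. By Lemma~\ref{lem:JS}, the constraint defining $\Delta$ is $m^\nu\le0$ if $\kappa=0$, and $m^\nu=0$ if $\kappa>0$.

Let $\eta$ maximize $\sum_j\log(1+\eta b_j)$ over $[-\kappa,\lambda]$. The maximum is nonnegative, so all $1+\eta b_j$ are positive. Put
\[
b_j':=\frac{b_j}{1+\eta b_j},\qquad m':=\frac1n\sum_jb_j'.
\]
The first-order condition leaves three cases:
\[
\text{(a) } m'=0;\qquad\text{(b) } m'>0\text{ and }\eta=\lambda;\qquad\text{(c) } m'<0\text{ and }\eta=-\kappa.
\]

We first verify the duality formula
\begin{equation}\label{eq:dual}
\Delta=\int\log(1+\eta S)\,\ud\mu,
\end{equation}
which in its one-sided form is due to Honda and Takemura \cite{HT10}. We have $1+\eta S\ge0$ on $[0,\rho)$, and $\int(1+\eta S)\,\ud\nu\le1$ for feasible $\nu$. Jensen's inequality gives $\int\log\bigl(\theta(1+\eta S)\bigr)\,\ud\mu\le0$. This proves ``$\ge$'' in \eqref{eq:dual}.

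For the converse, consider $\nu_0:=(1+\eta S)^{-1}\mu$. It has mass $1-\eta m'$, and $\int S\,\ud\nu_0=m'$. It is feasible in case (a), and in case (c) when $\kappa=0$. In case (b), the measure $\nu_0+\lambda m'\delta_0$ is feasible. In case (c) with $\kappa>0$, take $z>r_0$ and use the feasible measure
\[
c\Bigl(\nu_0+\frac{|m'|}{S(z)}\,\delta_z\Bigr),\qquad\frac1c:=1-\kappa|m'|+\frac{|m'|}{S(z)} .
\]
Here $c\to1$ as $z\uparrow\rho$. This proves \eqref{eq:dual}.

Next we change measure. We have
\[
\lambda T^++\kappa T^-=\eta T+(\lambda-\eta)T^++(\kappa+\eta)T^-,
\]
and the weight $e^{-\eta T}$ changes the rate of $E_j$ to $1+\eta b_j$. By \eqref{eq:Psi} and \eqref{eq:dual},
\[
p(x)=e^{-n\Delta}\,\Psi(b';\lambda-\eta,\kappa+\eta).
\]
The last factor is at most $1$. Its arguments satisfy the constraints of Lemma~\ref{lem:extremal}, because
\[
1+(\lambda-\eta)b'_j=\frac{1+\lambda b_j}{1+\eta b_j}\ge0,\qquad
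1-(\kappa+\eta)b'_j=\frac{1-\kappa b_j}{1+\eta b_j}\ge0.
\]
In case (a) this factor is at least $\beta_n$. It equals $\Psi(-b';\lambda+\kappa,0)$ in case (b) and $\Psi(b';\lambda+\kappa,0)$ in case (c), and these are at least $\gamma_n\ge\beta_n$.

The condition in the last sentence of the theorem says that $\sum_jb_j/(1+\lambda b_j)\ge0$. We may then take $\eta=\lambda$, and the argument for case (b) gives the constant $\gamma_n$.

It remains to prove optimality. Let $S(\rho)=\infty$, so that the two problems coincide. The upper bound is attained when all markers equal $r_0$, and $\beta_1=1$. For $0<k<n$, take the target in \eqref{eq:binom} and let $z\uparrow\rho$, so that $\pi\to0$. Every feasible $\nu$ has $\nu(\{z\})\le\pi$, so for $\pi<k/n$ the closest law is $(1-\pi)\delta_0+\pi\delta_z$. Thus
\[
e^{-n\Delta}=\Bigl(\frac{n\pi}k\Bigr)^k\Bigl(\frac{n(1-\pi)}{n-k}\Bigr)^{n-k},\qquad p(x)\sim\binom nk\pi^k .
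\]
Hence $p(x)e^{n\Delta}\to\P(\Bin(n,k/n)=k)$, and we choose $k$ to minimize this limit.
\end{proof}

\begin{remark}
Case (b) is the one in which the closest law has a singular part, an atom at a default state that the target did not contain. In that case the divergence determines the probability of success within a factor of two, for every $n$. The theorem would be false with the classical divergence, which forbids this atom. For example, if all markers exceed $r_0$, no feasible law is absolutely continuous with respect to $\mu$, although $p_\ge(x)=\prod_js(r_0)/s_j>0$.
\end{remark}

\begin{remark}
The lower bounds extend to unequal initial prices. The Alexandrov--Fenchel inequality implies $\MV(K_1,\dots,K_n)^n\ge\prod_i\bigl(n!\vol K_i\bigr)$; see \cite[Chapter 7]{Sch14}. Theorems~\ref{thm:main} and~\ref{thm:KL} therefore give
\[
p_\ge(x)\ge\beta_n\exp\Bigl(-\sum_{i=1}^n\Delta_\ge(r_i)\Bigr),
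\]
where $\Delta_\ge(r_i)$ is computed for the initial price $r_i$. The same holds for matching.
\end{remark}

\subsection{The number of missed markers and total variation}

Now take $f(\theta)=\frac12|\theta-1|$, and let $\Delta_{\mathrm{TV}}$ be the total variation distance from $\mu$ to the set of super-attainable laws.

\begin{theorem}\label{thm:TV}
For every target and every $\varepsilon>0$, the number $N$ of markers missed by the covering rule satisfies
\[
\P\Bigl(\Bigl|\frac Nn-\Delta_{\mathrm{TV}}\Bigr|>\varepsilon+\frac1n\Bigr)\le2e^{-n\varepsilon^2/2}.
\]
\end{theorem}

\begin{proof}
Put $y:=s(r_0)$, $s_0:=0$, and $Q(u):=s_{\lceil nu\rceil}$ for $u\in[0,1]$. A law $\nu$ within distance $t$ of $\mu$ shares mass at least $1-t$ with it, so $\int s\,\ud\nu\ge\int_0^{1-t}Q$. Equality holds if the top mass $t$ of $\mu$ is moved to $0$. Hence $\Delta_{\mathrm{TV}}$ is the least $t\in[0,1]$ with $\int_0^{1-t}Q\le y$.

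Let $U_1<\dots<U_n$ be the order statistics of $n$ independent uniform variables, and let $F_n$ be their empirical distribution function. Put $U_0:=0$ and $U_{n+1}:=1$. We may take $W_j=U_{j+1}-U_j$, and then
\[
C_m:=\sum_{j\le m}W_js_j=\int_0^{U_{m+1}}Q(F_n(u))\,\ud u .
\]
By \eqref{eq:lawN}, \eqref{eq:dir} and the exchangeability of the $W_j$, the variable $N$ has the law of $N^*:=\min\{k:C_{n-k}\le y\}$.

Massart's inequality \cite{Mas90} states that $\sup_u|F_n(u)-u|\le\varepsilon/2$ with probability at least $1-2e^{-n\varepsilon^2/2}$. On this event $|U_{m+1}-m/n|\le\varepsilon/2$ for all $m$. Since $Q$ is nonnegative and nondecreasing, it follows that
\begin{align*}
C_m&\le\int_0^{m/n+\varepsilon}Q\le y&&\text{if }\ m/n+\varepsilon\le1-\Delta_{\mathrm{TV}},\\
C_m&\ge\int_0^{m/n-\varepsilon}Q>y&&\text{if }\ m/n-\varepsilon>1-\Delta_{\mathrm{TV}}.
\end{align*}
Therefore $n(\Delta_{\mathrm{TV}}-\varepsilon)\le N^*\le\lceil n(\Delta_{\mathrm{TV}}+\varepsilon)\rceil$ on this event.
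\end{proof}

\section{Examples}\label{sec:ex}

In the examples the prices are Brownian motions absorbed at $0$. Unless stated otherwise they start at $2$, as in \cite[Section 4]{JS26}. Here $S(z)=z-2$, and we write $p$ for the common value of $p_=$ and $p_\ge$.

\begin{example}[The gain from coordination]
Take $n$ distinct markers with mean $2$, and embed $\mu$ in each asset separately. The sale prices are then independent and uniform on the markers. They match the target with probability $n!/n^n$. They cover it exactly when their ranks, counted from the top, form a parking function, which has probability $(n+1)^{n-1}/n^n$. For $n=100$ these probabilities are below $10^{-42}$ and about $0.027$, respectively. By Theorem~\ref{thm:half}, the matching rule produces the exact histogram with probability at least $\gamma_{100}\approx0.54$.
\end{example}

\begin{example}[An unattainable target]
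The target $x=(1,3,5)$ appears in \cite{JS26} and has $m^\mu=1$. With a further exponential variable $E_0$, formula \eqref{eq:dir} gives
\[
p(x)=\P(E_2+3E_3\le2E_0+E_1)=\frac8{15}-\frac18=\frac{49}{120}.
\]
This can be checked by selling in sequence, as in Proposition~\ref{prop:jumps}. The first asset fills $1$ or $3$ with equal probability. The other two then succeed with probability $\frac23\cdot\frac25$ or $\frac14+\frac34\cdot\frac25$, and the average of these is $\frac{49}{120}$. By \eqref{eq:lawN}, at most one marker is missed with probability $p(0,1,3)=\frac{17}{18}$.

In \eqref{eq:dual} we find $\eta=(2\sqrt7-1)/9$ and $e^{-3\Delta}\approx0.533$. Since $\beta_3=4/9$, Theorem~\ref{thm:KL} places $p(x)\approx0.408$ between $0.236$ and $0.533$.
\end{example}

\begin{example}[Unequal initial prices]
Let $x=(1,3)$. The polytope $K_\infty(1)$ is the triangle with vertices $0$, $e_1$, $e_2/3$, and $K_\infty(3)$ is the unit simplex. The initial prices $(1,1)$, $(1,3)$ and $(3,3)$ give $p=\frac13$, $1$ and $1$. By Lemma~\ref{lem:Phi}(ii), $p$ is affine in each initial price on $[1,3]$, so
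\[
p(x)=1-\tfrac16(3-r_1)(3-r_2),\qquad r_1,r_2\in[1,3].
\]
In this range, spreading the initial prices at a fixed total helps the seller.
\end{example}

\section{Conclusion}\label{sec:conc}

We have read the markers of the distribution builder as $n$ actual sales and solved the resulting stopping problem. Its value is the mixed volume of the sets of distributions that the single assets can attain, and its optimal rule uses only the observed prices. For a common initial price, the one-asset criterion $m^\mu\le0$ guarantees a better than even chance of covering the whole histogram. Beyond that criterion, two of the closest-distribution problems of \cite{JS26} acquire a direct meaning. Reverse Kullback--Leibler divergence governs the chance of missing no marker, and total variation governs the number that are typically missed.

The proofs use that the assets are independent and have the same dynamics. We have not treated correlated assets, assets with different scale functions, or the covering problem for prices with jumps.

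\appendix
\section{Proof of Lemma~\ref{lem:extremal}}\label{app}

We study a minimizer through its first-order conditions, as Sz\'ekely and Bakirov \cite{SB03} do for Gaussian quadratic forms. Its interior coordinates are zeros of one function, and a differential identity determines the sign of the slope at each such zero.

We begin with this identity. Let $r\in\{0,1\}$, let $c_1,\dots,c_m$ be nonzero reals with $m\ge r+3$, and put
\[
\psi(z):=\prod_j\frac1{1-c_jz},\qquad
\langle g\rangle:=\frac1{2\pi}\int_\R g(i\xi)\,\ud\xi,\qquad
h(t):=\Bigl\langle\frac{z^r\psi(z)}{1-tz}\Bigr\rangle .
\]
By Fourier inversion, $\langle\psi\rangle$ is the density of $\sum_jc_jE_j$ at $0$. On the imaginary axis we have $|1-tz|\ge1$ and $z^{r+1}\psi=O(|z|^{-2})$, so $h$ is a real $C^1$ function on $\R$. Its divided differences, with $h[t,t]:=h'(t)$, are
\[
h[c,t]=\Bigl\langle\frac{z^{r+1}\psi(z)}{(1-cz)(1-tz)}\Bigr\rangle .
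\]
The derivatives of $\psi(z)$ and of $z^{r+1}\psi(z)/(1-tz)$ integrate to zero along the axis. This gives
\begin{align}
\sum_jc_jh(c_j)&=0\qquad\text{if }r=0,\label{eq:id0}\\
(r+1)h(t)+t\,h'(t)+\sum_jc_j\,h[c_j,t]&=0\qquad\text{for all }t\in\R.\label{eq:id}
\end{align}

We also need that $\gamma_n$ and $\beta_n$ are nonincreasing in $n$. Hoeffding \cite[Theorem 5]{Hoe56} showed that, among sums of $n$ independent Bernoulli variables with a given mean, the binomial law gives the least mass to any interval with integer endpoints that contains the mean. Apply this to $\Bin(n-1,k/(n-1))$, extended by one trial of probability zero, and to the intervals $[k,n]$ and $[k,k]$.

Both parts of the lemma are proved by induction on $n$. For $n=1$ they state that $1\ge1$. A zero coordinate of $b$ can be deleted without changing $\Psi$. By the monotonicity just shown, it therefore suffices to treat minimizers without zero coordinates, for $n\ge2$.

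\begin{proof}[Proof of \textup{(i)}]
The case $\lambda=0$ is trivial, so we may scale to $\lambda=1$. Raising a coordinate does not increase $\Psi(b;1,0)$. It is thus enough to consider a minimizer $b$ on the compact set $\{b_j\ge-1,\ \sum_jb_j=0\}$.

Take $r=0$ and $c=(-1,b_1,\dots,b_n)$. Let $E_0$ and $E'$ be further independent exponential variables. Then $h(t)$ is the density of $T+tE'-E_0$ at $0$. It is positive, because the weights have both signs. Using $\E[E_j\,g(E_j)]=\E\,g(E_j+E')$, we obtain
\[
\frac{\partial\Psi}{\partial b_j}=-\E\bigl[E_j\,e^{-T}\mathbf 1_{\{T>0\}}\bigr]=-h(b_j).
\]
By minimality, $h$ takes a common value $\zeta>0$ at all coordinates $b_j>-1$. Put $H:=h-\zeta$. If $k$ coordinates equal $-1$, then the others sum to $k$, and \eqref{eq:id0} reads $k\zeta=(k+1)h(-1)$. Thus
\[
(k+1)H(-1)=-\zeta<0.
\]

Let $t\in(-1,\infty)\setminus\{0\}$ be a zero of $H$, and let $m_t\ge0$ be the number of coordinates equal to $t$. In \eqref{eq:id}, the divided difference vanishes for every weight other than $-1$ and $t$. We get $\zeta+(m_t+1)\,tH'(t)-\zeta/(1+t)=0$, that is,
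\[
(m_t+1)H'(t)=-\frac\zeta{1+t}<0.
\]
So $H$ has negative slope at every such zero. Since $H(-1)<0$, it has no zero in $(-1,0)$. It also has at most one zero in $(0,\infty)$.

Consequently the remaining $l:=n-k$ coordinates all equal $k/l$. With independent gamma variables $G_l$ and $G_{k+1}$ of the indicated shapes,
\[
\Psi=\P(T\le E_0)=\P\Bigl(\frac{G_l}{G_l+G_{k+1}}\le\frac ln\Bigr)=\P\bigl(\Bin(n,l/n)\ge l\bigr)\ge\gamma_n.\qedhere
\]
\end{proof}

\begin{proof}[Proof of \textup{(ii)}]
We may assume $b\ne0$. Since $\Psi$ is nonincreasing in $\lambda$ and $\kappa$, it suffices to minimize $\Psi(b;1/u,1/v)$ over all triples $(b,u,v)$ with $b\neq0$, $\sum_jb_j=0$ and $-u\le b_j\le v$. By monotonicity and scaling, the infimum is unchanged if we require
\[
u=-\min_jb_j,\qquad v=\max_jb_j,\qquad u+v=1.
\]
These triples form a compact set on which $u,v\ge1/n$. Hence one of them is a minimizer among all triples. Let $k\ge1$ of its coordinates equal $-u$, and let $l\ge1$ of them equal $v$.

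We claim that $k+l=n$. Suppose instead that some coordinate lies in $(-u,v)$. It is nonzero, and by the symmetry $(b,u,v)\mapsto(-b,v,u)$ we may assume that it is positive. Take $r=1$ and $c=(-u,b_1,\dots,b_n,v)$. The density of $uE_0-vE'$ at $t$ is $(u+v)^{-1}\exp(-t^+/u-t^-/v)$. Therefore
\[
\Psi=(u+v)\,q,\qquad q:=\langle\psi\rangle>0,\qquad\frac{\partial q}{\partial c_j}=h(c_j).
\]

By minimality, $h$ takes a common value $\zeta$ at all interior coordinates. Put $H:=h-\zeta$. We may vary $u$ together with the $k$ coordinates equal to $-u$, adjusting one interior coordinate to keep the sum zero. We may do the same with $v$. The two first-order conditions are
\[
q-(k+1)h(-u)+k\zeta=0,\qquad q+(l+1)h(v)-l\zeta=0.
\]
Equivalently,
\[
A:=(k+1)H(-u)=q-\zeta,\qquad B:=-(l+1)H(v)=q+\zeta.
\]
Moving a single extreme coordinate inwards, again against an interior one, shows that $A\ge0$ and $B\ge0$. Moreover, $A+B=2q>0$ and $B-A=2\zeta$.

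At a zero $t\in(0,v)$ of $H$, with $m_t$ as before, \eqref{eq:id} becomes
\[
B-A+(m_t+1)\,tH'(t)+\frac{Au}{u+t}-\frac{Bv}{v-t}=0.
\]
This simplifies to
\begin{equation}\label{eq:slope}
(m_t+1)H'(t)=\frac A{u+t}+\frac B{v-t}>0.
\end{equation}
On the other hand, $H$ is negative immediately to the left of $v$. This is clear if $B>0$. If $B=0$, then $H(v)=0$, and \eqref{eq:id} at $t=v$ gives $-A+(l+2)\,vH'(v)+Au=0$. So $H'(v)=A/(l+2)>0$ in that case.

The positive interior coordinate is a zero of $H$. Hence $H$ has a largest zero in $(0,v)$, and $H'\le0$ there. This contradicts \eqref{eq:slope} and proves the claim.

It follows that $ku=lv$, so $u=l/n$. The calculation in the proof of Corollary~\ref{cor:equal} applies with $y=u$, $\Lambda=1$ and $s_j=u+b_j\in\{0,1\}$. It shows that $\Psi/n!$ is the volume of the product of $\{d\in\R_+^l:|d|\le u\}$ and $\{d\in\R_+^k:|d|\le v\}$. Thus
\[
\Psi=\binom nl u^lv^k=\P\bigl(\Bin(n,l/n)=l\bigr)\ge\beta_n.\qedhere
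\]
\end{proof}

\end{document}
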